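# A √d Separation between Black-box and White-box Servers against Byzantine Steering in Non-convex Federated Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Robust aggregation keeps federated training convergent, but a non-convex loss has many good minima, and Byzantine clients may still decide which one is returned. We measure this *steering* by the attackers' gain in an arbitrary bounded Lipschitz payoff, and determine how much a server gains by hiding its random draws.

We consider smooth losses on $\mathbb R^d$ with at most $r$ directions of negative curvature at each point, heterogeneity $\sigma\le1$ in each direction, and a Byzantine fraction $\delta<1/2$. We give a black-box server that uses reported gradients and Hessians and adds noise only along negative curvature. After $T$ rounds the attackers gain $O(\sigma\sqrt{\delta r}\,T^3/(1-2\delta))$, independently of $d$. When this is small, $T=\tilde O(\epsilon^{-2})$ rounds yield an $\epsilon$-local minimum.

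In contrast, with $\Omega(d^2)$ clients, every accurate server whose draws are known in advance can be steered once $\delta\sigma\gtrsim d^{-1/2}$, even for $r=1$, by attackers who choose whom to corrupt. For fixed $r$, $\delta$ and small $\epsilon$, the tolerable heterogeneity is $\Theta(1)$ for black-box servers and $\Theta(d^{-1/2})$ for white-box servers. At inverse-polylogarithmic accuracy, the factor $\sqrt r$ is optimal up to $r^{o(1)}$. All results are information-theoretic.

## 1 Introduction

Robust aggregation rules [3] protect federated learning (FL) from malicious updates, and attacks tailored to a known rule can defeat them [4]. Zhao et al. [1] asked how much a server gains by keeping its rule inaccessible. They argued that such a black-box server lowers the attack impact from a maximum to an expectation.

If impact means squared aggregation error and resources are unlimited, the best possible guarantee does not improve at all. For any secret random rule $Q_\omega$, any input and any target $\mu$, Jensen's inequality gives $\|\mathbb E_\omega Q_\omega-\mu\|^2\le\mathbb E_\omega\|Q_\omega-\mu\|^2$. The averaged rule is at least as good, and it can be published.

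This argument fails for the trained model, because an average of minima need not be a minimum. The trained model is also what targeted attackers care about. A backdoor attacker [5] is content to let training converge, provided it converges to a model the attacker prefers. We therefore ask: *can a server stop Byzantine clients from choosing the model, and does it need secrecy to do so?*

We give three answers for smooth losses with at most $r$ negative Hessian eigenvalues at each point.

- **A white-box server concedes the maximum.** On losses with two nearly equal minima, attackers who know the server's draws and choose whom to corrupt almost always obtain the minimum they want. At unit heterogeneity and with $\Omega(d^2)$ clients, a fraction $O(d^{-1/2})$ suffices, against every accurate server (Theorem 1).
- **A black-box server concedes about the expectation.** A server that collects Hessians and hides its draws keeps every bounded Lipschitz payoff near its attack-free mean. The excess is the aggregation error times $O(\sqrt r\,T^3)$, with no dependence on $d$ (Theorems 2 and 3).
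- **Both exponents are right.** For fixed $r$, $\delta$ and accuracy, the gap between the servers is exactly of order $\sqrt d$. At inverse-polylogarithmic accuracy, no black-box server replaces $\sqrt r$ by a smaller power of $r$ (Theorems 4 and 5).

Certificates based on differential privacy control the law of the trained model in total variation. Any such certificate requires $\delta\sigma\lesssim d^{-1/2}$, even for quadratic losses (Theorem 5(b)). Our server passes this barrier by randomizing only the directions in which training amplifies small differences.

## 2 Preliminary

**Federated Learning.** There are $n$ clients with twice continuously differentiable losses $f_i:\mathbb R^d\to\mathbb R$, and $F=\frac1n\sum_i f_i$. A point $x$ is an *$\epsilon$-local minimum* if $\|\nabla F(x)\|\le\epsilon$ and $\nabla^2F(x)\succeq-\sqrt\epsilon\,I$. Matrix norms are operator norms unless marked $F$. The letters $C,c$ denote positive absolute constants whose values may change.

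**Byzantine Attacks in FL.** The attackers know all losses and the server's algorithm, and have unlimited computation. They choose up to $h=\delta n<n/2$ clients and control their messages. Our upper bounds allow a new choice in every round. In our lower bounds the attackers choose once, replace those clients' losses, and then follow the protocol.

**Assumptions.**

*Assumption 1 (Smoothness).* $\|\nabla^2F\|\le1$, the Hessian $\nabla^2F$ is 1-Lipschitz, and $F(0)-\inf F\le1$.

*Assumption 2 (Directional heterogeneity).* For all $x$ and all unit vectors $u$,
$$\frac1n\sum_i\langle u,\nabla f_i(x)-\nabla F(x)\rangle^2\le\sigma^2,\qquad \frac1n\sum_i\big(u^\top(\nabla^2f_i(x)-\nabla^2F(x))u\big)^2\le\sigma^2 .$$

*Assumption 3 (Negative curvature).* For all $x$, the matrix $\nabla^2F(x)$ has at most $r$ negative eigenvalues, where $r\ge1$.

An instance satisfying all three is *$(r,\sigma)$-admissible*. The negative eigenspace is unknown and may vary with $x$, and the Hessian may have full rank. Our upper bounds for $T$ rounds need only count eigenvalues below $-1/T$.

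**Byzantine Robustness.** We use the following standard fact [6, 7], whose proof is recalled in Appendix A.

**Lemma 1.** *Under Assumption 2, a deterministic rule turns the gradients and Hessians reported at $x$ into a vector $g$ and a symmetric matrix $H$ such that, under every attack,*
$$\|g-\nabla F(x)\|\le\Delta,\qquad\|H-\nabla^2F(x)\|\le\Delta,\qquad \Delta:=\frac{3\sigma\sqrt\delta}{1-2\delta}.$$

## 3 Byzantine Steering in FL with A Black-box Server

### 3.1 Attack and Defense Model

A server is any procedure that uses a random seed, interacts with the clients and returns a model. Its rounds, memory and communication are unrestricted. It is *$\epsilon$-accurate* if, on every admissible instance, its attack-free output $x^{\rm free}$ is an $\epsilon$-local minimum with probability at least $0.99$.

A *white-box* server reveals its seed before training, so the rule it will apply in each round is known. A *black-box* server hides each draw until it has been used. Its algorithm is public, so it hides less than the black-box server of [1].

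A *payoff* is a 1-Lipschitz function $\phi:\mathbb R^d\to[0,1]$, such as a rescaled confidence in a target label on triggered inputs. The server does not know $\phi$. The *steering impact* on an instance is
$$\mathcal I=\sup_{\text{attacks}}\ \sup_\phi\ \big(\mathbb E\,\phi(x^{\rm att})-\mathbb E\,\phi(x^{\rm free})\big).$$
By Kantorovich duality, the inner supremum is the Wasserstein distance between the two output laws for the cost $\min\{1,\|x-x'\|\}$.

### 3.2 Static Defense Strategies

Once its seed is known, a server is a fixed function of the reports. The first theorem covers every such function.

**Theorem 1 (White-box Attack).** *There is an absolute constant $\epsilon_0>0$ such that the following holds. Let $\sigma\le1$ and $n\ge Cd^2$, and consider any $\epsilon_0$-accurate white-box server.*

*(a) If $\delta\sigma\ge C/\sqrt d$, then $\mathcal I\ge0.45$ on some $(1,\sigma)$-admissible instance.*

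*(b) If $\delta\sigma\ge C\sqrt{\ln n/d}$, then on some $(1,\sigma)$-admissible instance, a coalition fixed before the seed is drawn gains at least $c\delta$.*

The hard loss has minima near $v$ and $-v$ for a random unit vector $v$. The data identify the pair but not the sign, so the server must break a tie. On a high-dimensional sphere, almost every point is within $O(d^{-1/2})$ of the boundary of any fixed tie-breaking rule. In part (a), the attackers raise their average payoff from $1/2$ to above $0.96$.

### 3.3 Dynamic Defense Strategies

Fix $T\ge2$ and put
$$\chi(\lambda)=\min\{1,\max\{0,-T\lambda-2\}\},\qquad\psi=\chi^2,\qquad\tau=(8rT^3)^{-1/2}.$$
Thus $\psi=0$ above $-2/T$ and $\psi=1$ below $-3/T$. These functions act on symmetric matrices through their eigenvalues.

The server starts at $x_0=0$. In round $t$ it obtains $g_t,H_t$ at $x_t$ from Lemma 1. It then draws $\xi_t\sim N(0,I_d)$ and sets
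$$x_{t+1}=x_t-g_t+\tau\,\psi(H_t)\,\xi_t.\tag{1}$$
It returns $x_J$, with $J$ uniform on $\{0,\dots,T-1\}$.

**Theorem 2 (Robustness Analysis).** *On every $(r,\sigma)$-admissible instance, the black-box server (1) has*
$$\mathcal I\le C\sqrt r\,T^3\Delta .$$

**Theorem 3 (Convergence Analysis).** *In the same setting, let $0<\epsilon\le1$. Under every attack, the output fails to be an $\epsilon$-local minimum with probability at most*
$$\frac{C\ln^4(rT)}{\epsilon^2T}+C\sqrt r\,T^3\Delta .$$

Gradient descent can amplify an error of size $\Delta$ exponentially in $T$. Along negative curvature, however, the attackers' displacement can be absorbed into a small shift of the Gaussian draw, which barely changes its law. Along the other directions, errors grow only linearly.

Both proofs use only the conclusion of Lemma 1. They therefore apply to any source of gradient and Hessian errors of size $\Delta$.

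### 3.4 White-box Servers versus Black-box Servers

The same algorithm with a published seed matches the dependence on $d$ in Theorem 1.

**Theorem 4 (Published Seed).** *On every $(r,\sigma)$-admissible instance, the server (1) run as a white-box server has $\mathcal I\le(CrT)^T\Delta\sqrt d$.*

The next theorem shows that Theorem 2 needs both the factor $\sqrt r$ and a continuity condition on payoffs.

**Theorem 5 (Limits of Secrecy).** *Let $\sigma\le1$, and consider any $\epsilon$-accurate black-box server.*

*(a) Fix $\alpha>0$. Let $d\ge r\ge r_0(\alpha)$, $n\ge r^2$ and $\epsilon\le(\ln r)^{-C}$. If $\delta\sigma\ge r^{-1/2+\alpha}$, then $\mathcal I\ge0.9$ on some $(r,\sigma)$-admissible instance.*

*(b) Let $n\ge Cd$ and $\epsilon\le0.1$. If $\delta\sigma\ge C/\sqrt d$, then on some admissible convex quadratic instance, an attack moves the output law by at least $0.9$ in total variation.*

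Let $\sigma^*$ be the supremum of the $\sigma\le1$ for which some $\epsilon$-accurate server has $\mathcal I\le0.1$ on all $(r,\sigma)$-admissible instances.

**Corollary 6.** *Fix $\delta\in(0,1/2)$ and let $n\ge Cd^2$. For fixed $r$ and $\epsilon\le\epsilon_0$, as $d\to\infty$,*
$$\sigma^*_{\rm black}=\Theta(1),\qquad\sigma^*_{\rm white}=\Theta(d^{-1/2}).$$
*For $\epsilon=(\ln r)^{-C}$ and $d\ge r\to\infty$, we have $\sigma^*_{\rm black}=r^{-1/2+o(1)}$.*

*Proof.* Take the least $T$ for which the first term in Theorem 3 is at most $0.005$. It is constant in the first case and polylogarithmic in $r$ in the second. Publishing the seed does not change the attack-free run. Theorems 2–4 then bound $\sigma^*$ from below, and Theorems 1(a) and 5(a) bound it from above. ∎

## 4 Related Works

**Robust Aggregation Rules.** Robust aggregation gives an inexact oracle for optimization [8, 9]. Yin et al. [8] reach approximate local minima from gradients alone, with a curvature guarantee that depends on $d$. They do not control which minimum is reached. MixTailor [2] and Zhao et al. [1] randomize over rules and analyze aggregation error and convergence.

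**Randomization Enhanced Robustness.** Differential privacy limits targeted poisoning [10], and ensembles over client groups certify individual predictions [11]. CRFL [12] certifies against backdoors for convex losses, and the certified radius of SparseFed [13] grows exponentially with training length. Private optimization can avoid the dimension when the gradients or the whole Hessian are effectively low-dimensional [14, 15]. Assumption 3 restricts only the negative spectrum.

Ahn et al. [16] study reproducibility under inexact gradients for convex losses. Kumabe and Yoshida [17] study Wasserstein stability of randomized graph algorithms. Theorem 5(b) is a version of the known dimension cost of replicable mean estimation [18], included for comparison. We know of no earlier steering bound for this non-convex class that is both dimension-free and polynomial in $T$.

**Sources of the Techniques.** Shifting the noise in the unstable directions is the asymptotic coupling method for stochastic equations [19]. The reflection argument in Theorem 3 is due to Jin et al. [20]. Theorem 1 combines poisoning through concentration of measure [21] with the familiar obstruction to continuous symmetry breaking [22]. The path inequality in Theorem 5 is that of Blakley and Roy [23], and chained hard functions are common in oracle lower bounds [24].

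## 5 Conclusions

Hiding the server's draws does not improve the best achievable squared aggregation error. It does limit the attackers' control over the trained model. For fixed $r$, $\delta$ and small $\epsilon$, it raises the tolerable heterogeneity by a factor of order $\sqrt d$.

The results are theoretical and have three main limitations. The server collects full Hessians, and we make no efficiency claim for the aggregation rule or the attacks. The dependence on $T$ is not optimized. The bounds match only for constant $\delta$, since the upper bounds involve $\sqrt\delta$ and the lower bounds involve $\delta$.

## Appendix A. The Aggregation Rule

Treat gradients and symmetrized Hessians separately. Let $\ell$ range over the functionals $y\mapsto\langle u,y\rangle$, respectively $y\mapsto u^\top yu$, with $\|u\|=1$. Return the mean $\bar y_S$ of a set $S$ of $n-h$ reports that minimizes $\sup_\ell\sum_{i\in S}\ell(y_i-\bar y_S)^2$. The minimum is at most $n\sigma^2$, as any $n-h$ honest reports show.

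Let $S'$ be the honest part of $S$, and let $\mu$ be the mean of all $n$ true values. The set $S'$ omits at most $h$ members of $S$ and at most $2h$ clients overall. Cauchy–Schwarz on the omitted terms gives
$$|\ell(\bar y_{S'}-\bar y_S)|\le\frac{\sigma\sqrt{hn}}{n-2h},\qquad|\ell(\bar y_{S'}-\mu)|\le\frac{\sigma\sqrt{2hn}}{n-2h}.$$
Adding these and maximizing over $\ell$ proves Lemma 1. ∎

## Appendix B. Detailed Derivations

### B.1 Proof of Theorem 1

**The losses.** For $M\in\mathbb R^{d\times d}$ let
$$F_M(x)=c_0\Big(\frac{\|x\|^2}2-\frac{2\,x^\top Mx}{1+\|x\|^2}\Big).$$
The map $x\mapsto xx^\top/(1+\|x\|^2)$ and its first three derivatives are bounded in Frobenius norm by an absolute constant. Fix $c_0$ so small that Assumption 1 holds whenever $\|M\|_F\le2$, and that the first and second derivatives of $F_M$ along any unit vector are $\frac12$-Lipschitz in $M$. They are also affine in $M$.

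Let $M=vv^\top$ with $\|v\|=1$. Write $x=av+y$ with $y\perp v$, and $q=1+\|x\|^2$. For $G=F_M/c_0$,
$$\nabla_yG=\Big(1+\frac{4a^2}{q^2}\Big)y,\qquad\partial_aG=a-\frac{4a(1+\|y\|^2)}{q^2},\qquad\nabla_y^2G\succeq\Big(1-\frac{16a^2\|y\|^2}{q^3}\Big)I\succeq\frac{11}{27}I,$$
where the last step is AM–GM. The critical points are $0$ and $\pm v$, and $\partial_a^2G(0)=-3$. The gradient norm depends only on $(a,\|y\|)$ and tends to infinity with $\|x\|$.

Hence there is an absolute $\epsilon_0$ with the following property. If $\|M-vv^\top\|_F\le\epsilon_0$, then $F_M$ satisfies Assumption 3 with $r=1$, and each of its $\epsilon_0$-local minima is within $1/4$ of $v$ or $-v$.

**A random instance.** Draw $v$ uniformly from the sphere. Draw $D=(M_1,\dots,M_n)$ independently from $P_v=N(vv^\top,\sigma^2I_{d^2})$, and set $f_i=F_{M_i}$. Then $F=F_{\bar M}$.

Except with probability $e^{-cd^2}$, we have $\|\bar M-vv^\top\|_F\le2\sigma d/\sqrt n\le\epsilon_0$, and the empirical covariance of $D$ is at most $4\sigma^2I$. The instance is then $(1,\sigma)$-admissible. The hypotheses force $d$ to be large, so the exceptional probability is below $0.001$.

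Let $\phi_v(x)$ be $\frac12+\langle v,\pi(x)\rangle$ clipped to $[0,1]$, where $\pi$ is the projection onto the unit ball. This is a payoff. It satisfies $\phi_v+\phi_{-v}=1$ and $|\phi_v-\phi_{v'}|\le\|v-v'\|$, and it equals 1 within distance $1/2$ of $v$.

For a fixed seed, the attack-free output is a function $x(D)$. Since $(v,D)$ and $(-v,D)$ have the same law $\mathbb P$, the mean attack-free payoff is exactly $1/2$.

Call a seed *good* if $x(D)$ is within $1/4$ of $\pm v$ with probability at least $1/2$. By accuracy and Markov's inequality, a seed is good with probability at least $0.978$. On other seeds the attackers do nothing. Fix a good seed.

**Part (a).** By symmetry, the event $\|x(D)-v\|\le1/4$ has probability at least $1/4$. Let $\mathbb Q$ be $\mathbb P$ conditioned on it, so that $\mathrm{KL}(\mathbb Q\|\mathbb P)\le\ln4$.

We use two transportation inequalities [25, Ch. 6]:

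- A law at divergence $\kappa$ from the uniform law on the sphere can be coupled to it with mean distance at most $C\sqrt{\kappa/d}$.
- A law at divergence $\kappa$ from an $n$-fold product can be coupled to it with mean Hamming distance at most $\sqrt{n\kappa/2}$.

Apply them with the chain rule for divergence. First couple a uniform $v$ with $v'$, where $(v',D')\sim\mathbb Q$. Given $(v,v')$, couple $D'$ with $D''\sim P_{v'}^n$. Then couple $D''$ with $D\sim P_v^n$ client by client, using $\mathrm{TV}(P_v,P_{v'})\le\|v-v'\|/\sigma$. This gives
$$\mathbb E\|v-v'\|\le\frac C{\sqrt d},\qquad\frac1n\,\mathbb E\,\#\{i:M_i\ne M_i'\}\le\frac C{\sigma\sqrt d}+\frac C{\sqrt n}.$$
If the constant in the hypothesis is large, then with probability at least $0.99$ we have $\|v-v'\|\le1/4$ and at most $h$ clients differ.

The attackers sample $D'$ given $(v,D)$ and make these replacements when at most $h$ are needed. On the event above, $\phi_v(x(D'))=1$. Averaged over seeds, the payoff is at least $0.978\cdot0.99>0.96$. After discarding inadmissible instances, some fixed $(v,D)$ has gain at least $0.45$.

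**Part (b).** Put each client in the coalition independently with probability $\delta/2$. Write $Y=\phi_v(x(D))$ and $p(v)=\mathbb E[Y\mid v]$. For a good seed, $\mathbb E(Y-\frac12)^2\ge1/8$, so one of two cases holds.

*Case 1: $\mathbb E\operatorname{Var}(Y\mid v)\ge1/16$.* The coalition resamples its matrices from $P_v$, computes the resulting payoff $Y'$, and uses the better version. By the Efron–Stein decomposition, its gain is
$$\tfrac12\mathbb E|Y'-Y|\ge\tfrac12\mathbb E(Y'-Y)^2\ge\tfrac\delta2\,\mathbb E\operatorname{Var}(Y\mid v)\ge\delta/32.$$

*Case 2: $\mathbb E(p-\frac12)^2\ge1/16$.* Since $p(-v)=1-p(v)$, the set $\{p\ge5/8\}$ has measure at least $3/32$. By concentration on the sphere, 99% of the points $v$ are within $C/\sqrt d$ of some $v'$ in this set.

Under $P_v$, the variable $\ln(dP_{v'}/dP_v)$ is $N(-b^2/2,b^2)$ with $b\le2\|v-v'\|/\sigma\le c\delta/\sqrt{\ln n}$. So the signed measure $P_{v'}-(1-\delta/2)P_v$ has negative mass at most $n^{-2}$. Coalition members draw their matrices from its normalized positive part. Averaged over the coalition, the resulting data are within $C/n$ of $P_{v'}^n$ in total variation. The payoff is therefore at least $0.99(5/8-C/\sqrt d-C/n)\ge0.6$.

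In both cases the mean gain is at least $c\delta$. Inadmissible instances and coalitions larger than $h$ have total probability at most $e^{-cd^2}+e^{-\delta n/6}$, which is negligible compared with $\delta\ge d^{-1/2}$. Averaging gives a fixed instance and a fixed coalition. ∎

### B.2 Proof of Theorem 2

**Lemma 2.** *If symmetric matrices $H,H'$ each have at most $r$ eigenvalues below $-2/T$, then*
$$\|\chi(H)-\chi(H')\|_F\le T\sqrt{2r}\,\|H-H'\|,\qquad\tau^2\|\psi(H)-\psi(H')\|_F^2\le\|H-H'\|^2/T.$$

*Proof.* Let $(\lambda_i,u_i)$ and $(\lambda_j',u_j')$ be the eigenpairs. Then
$$\|\chi(H)-\chi(H')\|_F^2=\sum_{i,j}(\chi(\lambda_i)-\chi(\lambda'_j))^2\langle u_i,u'_j\rangle^2 .$$
Each term is at most $T^2\langle u_i,(H-H')u_j'\rangle^2$. The nonzero terms lie in a union of $r$ rows and $r$ columns, and each row or column sums to at most $T^2\|H-H'\|^2$. The same argument applies to $\psi$, which is $2T$-Lipschitz. ∎

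Put $\kappa=\sqrt r\,T^3\Delta$. We may assume $\kappa\le1$. Then $\Delta\le1/T$, so by Weyl's inequality Lemma 2 applies to all true and aggregated Hessians. The *exact run* is (1) with the true gradient and Hessian.

Fix an attack. Define a second sequence by $y_0=0$ and
$$y_{t+1}=y_t-\nabla F(y_t)+\tau\psi(B_t)(\xi_t+v_t),\qquad B_t=\nabla^2F(y_t).$$
Here $z_t=x_t-y_t$, the time $S$ is the first $t$ with $\|z_t\|>1/T$, and
$$v_t=\tau^{-1}(I-B_t)z_t\,\mathbf 1\{t<S\}.$$

**The two sequences stay close.** For $t<S$, Taylor's theorem gives
$$z_{t+1}=(I-\psi(B_t))(I-B_t)z_t+e_t+\tau\big(\psi(H_t)-\psi(B_t)\big)\xi_t,\qquad\|e_t\|\le\Delta+\tfrac12\|z_t\|^2.$$
For $|\lambda|\le1$ we have $0\le(1-\psi(\lambda))(1-\lambda)\le1+3/T$. Also $\|H_t-B_t\|\le\|z_t\|+\Delta$.

Because the server is a black box, $\xi_t$ is independent of the past and of the current reports. Conditioning on these and using Lemma 2,
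$$\mathbb E_{\xi_t}\|z_{t+1}\|^2\le\big((1+\tfrac4T)\|z_t\|+\Delta\big)^2+\frac{(\|z_t\|+\Delta)^2}T\le\Big(1+\frac CT\Big)\|z_t\|^2+CT\Delta^2 .$$
Iterating and applying Markov's inequality, we get for $t\le T$
$$\mathbb E\|z_{\min(t,S)}\|^2\le CT^2\Delta^2,\qquad\Pr(S\le T)\le CT^4\Delta^2.\tag2$$
In particular, $\mathbb E\min\{1,\|z_J\|\}\le C\kappa$.

**The second sequence has nearly the exact law.** Given the past, $\xi_t+v_t$ is $N(v_t,I)$. By the chain rule and convexity, the divergence of the law of $(\xi_t+v_t)_{t<T}$ from the standard Gaussian law is at most
$$\frac12\sum_{t<T}\mathbb E\|v_t\|^2\le C\tau^{-2}T^3\Delta^2\le C\kappa^2.$$
The sequence $(y_t)$ is the exact run driven by these shifted vectors. By Pinsker's inequality, $y_J$ is within $C\kappa$ of the exact output in total variation.

So under every attack, the mean of every payoff is within $C\kappa$ of its mean in the exact run. This includes the empty attack, and the triangle inequality finishes the proof. ∎

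### B.3 Proof of Theorem 3

Let $K=\lceil C\ln(rT)/\sqrt\epsilon\rceil$. We may assume $T\ge10^3K^4$, since otherwise the bound is trivial. First let $(y_t)$ be the exact run, continued for $2T$ steps.

**Gradients.** Write $\zeta_t=\tau\psi(B_t)\xi_t$, so that $\mathbb E\|\zeta_t\|^2\le1/(8T^3)$. Smoothness gives
$$F(y_{t+1})\le F(y_t)-\tfrac12\|\nabla F(y_t)\|^2+\tfrac12\|\zeta_t\|^2.$$
Summing,
$$\sum_{t<2T}\mathbb E\|\nabla F(y_t)\|^2\le3,\qquad\sum_{t<2T}\mathbb E\|y_{t+1}-y_t\|^2\le4.\tag3$$
Hence $\Pr(\|\nabla F(y_J)\|>\epsilon/2)\le12/(\epsilon^2T)$.

**Curvature.** Condition on $y_t$, and suppose the least eigenvalue $\lambda$ of $B_t$ is below $-\sqrt\epsilon/2$. Let $e$ be a unit eigenvector for it. Then $\psi(\lambda)=1$.

Run a second continuation $y'$ in which $\xi_t$ is reflected along $e$ and all later draws are shared. It has the same law as $y$. The differences $u_s=y_{t+1+s}-y'_{t+1+s}$ satisfy
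$$u_0=2\tau\langle e,\xi_t\rangle e,\qquad u_{s+1}=(I-B_t)u_s+q_s+q_s',$$
where $q_s$ is the Taylor error and $q'_s$ is the difference of the two noise terms.

By Lemma 2 and Markov's inequality, $\|q_s'\|>\|u_s\|/(8K)$ has probability at most $64K^2/T$. So with probability at least $1/2$, we have $\|u_0\|\ge\tau$ and $\|q'_s\|\le\|u_s\|/(8K)$ for all $s<K$.

On this event, suppose both runs stay within $1/(8K)$ of $y_t$ through time $t+K$. Then $\|q_s\|\le\|u_s\|/(8K)$ as well. Put $a=1-\lambda=\|I-B_t\|$. Induction on $s<K$ gives
$$\|u_s-a^su_0\|\le\sum_{j<s}a^{s-1-j}\,\frac{2a^j\|u_0\|}{4K}\le\frac12a^s\|u_0\|.$$
Thus $\|u_{K-1}\|\ge a^{K-1}\tau/2>1$ by the choice of $K$, a contradiction.

By symmetry, $y$ leaves the ball with probability at least $1/4$. When it does, $\sum_{s=t}^{t+K-1}\|y_{s+1}-y_s\|^2\ge1/(64K^3)$. Summing over $t<T$ and using (3),
$$\Pr\big(\lambda_{\min}(B_J)<-\sqrt\epsilon/2\big)\le1024K^4/T.$$

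**Under attack.** By B.2, these two probability bounds transfer to the shifted sequence at an additive cost $C\kappa$. By (2), $x_J$ is within $1/T\le\epsilon/2$ of that sequence except with probability $C\kappa$. Assumption 1 then shows that $x_J$ is an $\epsilon$-local minimum with the stated probability. ∎

### B.4 Proof of Theorem 4

We may assume $\Delta\le1/T$. Let $w(A)=\mathbb E\sup_{x\in A}\langle\gamma,x\rangle$, with $\gamma\sim N(0,I)$, be the Gaussian width. We use these facts [26, Ch. 7–8]:

- Width is additive over Minkowski sums, and $\operatorname{diam}A\le3w(A)$.
- An $L$-Lipschitz map increases width by a factor of at most $L$.
- If $\|X_x-X_{x'}\|_{\psi_2}\le L\|x-x'\|$ on $A$, then $\mathbb E\sup_{x,x'\in A}|X_x-X_{x'}|\le CLw(A)$.

Let $R_t$ be the set of iterates reachable at time $t$ under all choices of errors of size at most $\Delta$. It depends only on $\xi_0,\dots,\xi_{t-1}$. It contains the attack-free iterate and every attacked iterate, whatever the attackers know. Put $b_t=w(R_t)+\Delta\sqrt d$.

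Let $\mathcal H$ be the set of symmetric matrices within $\Delta$ of $\nabla^2F(R_t)$. Fix $x^\circ\in R_t$, and put
$$P=\chi(\nabla^2F(x^\circ)),\qquad U(\gamma)=\sup_{H\in\mathcal H}\|(\chi(H)-P)\gamma\|.$$
By Lemma 2, the process $x\mapsto\|(\chi(\nabla^2F(x))-P)\gamma\|$ has sub-Gaussian increments with $L=CT\sqrt r$. Moving the Hessian by $\Delta$ adds at most $T\sqrt{2r}\,\Delta\|\gamma\|$. Hence $\mathbb EU\le CT\sqrt r\,b_t$.

The set $R_{t+1}$ lies in the sum of a 2-Lipschitz image of $R_t$, a ball of radius $\Delta$, and $\tau\{\chi(H)^2\xi_t:H\in\mathcal H\}$. For the last set,
$$\langle\gamma,(\chi(H)^2-P^2)\xi_t\rangle\le U(\gamma)U(\xi_t)+U(\gamma)\|P\xi_t\|+\|P\gamma\|U(\xi_t).$$
Since $\mathbb E\|P\gamma\|\le\sqrt r$, whenever $b_t\le1$ we obtain
$$\mathbb E_{\xi_t}b_{t+1}\le2b_t+\tau\big((\mathbb EU)^2+2\sqrt r\,\mathbb EU\big)\le CrT\,b_t.$$
Thus $\mathbb E\min\{1,b_t\}\le(CrT)^t\Delta\sqrt d$. Finally, $\mathcal I\le\mathbb E\min\{1,\operatorname{diam}R_J\}$. ∎

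### B.5 Proof of Theorem 5

For part (a), we build losses whose approximate minima must travel a long way when a parameter $\theta$ changes. We then move $\theta$ by a random walk whose single steps the attackers can imitate.

**Lemma 3.** *For $K\ge2$ and $m\ge1$, there is a smooth map $\Psi$ from the ball of radius 4 in $\mathbb R^m$ to $\mathbb R^{m'}$, with $m'=\lceil C\ln K\rceil m$, such that $\|\Psi\|\le2$, its first three derivatives are at most $CK^3$, and*
$$\|\Psi(x)-\Psi(x')\|\le1\ \Longrightarrow\ \|x-x'\|\le1/(2K).$$

*Proof.* Let $\Phi$ be the Hilbert-space feature map with $\langle\Phi(x),\Phi(x')\rangle=e^{-8K^2\|x-x'\|^2}$. Differentiating the kernel gives $\|D^j\Phi\|\le CK^j$ for $j\le4$. Points more than $1/(2K)$ apart have images more than $1.3$ apart.

Let $A$ consist of the vectors $\Phi(x)$, $\Phi(x)-\Phi(x')$ and $K^{-j}D^j\Phi(x)[u_1,\dots,u_j]$, for $j\le3$ and unit $u_i$. This set is compact, has radius at most $C$, and has $\eta$-nets of size $(CK/\eta)^{4m}$. Project it onto a finite-dimensional subspace, moving each point by at most $0.1$. Dudley's bound gives it Gaussian width at most $C\sqrt{m\ln K}$.

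For a set containing 0, a Gaussian matrix with $m'$ rows and entries of variance $1/m'$ has expected maximal norm distortion at most $Cw/\sqrt{m'}$ [26, Thm. 9.1.1]. This is at most $0.1$ for our $m'$. Compose $\Phi$ with the projection and a matrix attaining this bound. ∎

**The losses.** Fix an even $K$ with $\lceil C\ln K\rceil\le K^\alpha$. Let $N=K^{k-1}$ and $m=C_1N$, where $C_1$ is a large integer constant.

The variables are $z\in\mathbb R^2$ and blocks $x_1\in\mathbb R^m,x_2,\dots,x_k$. Lemma 3 supplies a map $\Psi_t$ from block $t-1$ to block $t$, and fixes the block sizes. The total dimension is at most $CN^{1+\alpha}$. Choose the largest $k$ for which this bound is at most $r$. Then $k=O(\ln r)$ and $N\ge c_\alpha r^{1-\alpha}$. The losses ignore all other coordinates, so Assumption 3 holds.

For $\theta\in\mathbb R^m$ put
$$p_1=\|x_1\|^2-2\langle x_1,\theta\rangle+1,\qquad p_t=\|x_t-\Psi_t(x_{t-1})\|^2\quad(t\ge2).$$
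Let $\nu\in[0,k+1]$ be the angle of $z$ multiplied by $(k+1)/2\pi$. Let $s$ be a fixed smooth nondecreasing function equal to 0 on $(-\infty,0]$ and to 1 on $[1,\infty)$. As $s\ge0$ and $s''$ is bounded, $s'\le C\sqrt s$. With $A=16(k+1)$, define
$$E=A\sum_{t=1}^k\big(s(\nu-t+1)-s(\nu-k)\big)p_t-\nu+(k+1)s(\nu-k).$$
This function is smooth and periodic in $\nu$. As $z$ turns, the penalties switch on one at a time and then switch off together.

To confine the variables, let $\Omega=\{\|x_t\|<3\text{ for all }t,\ \frac12<\|z\|<2\}$, and choose three smooth functions:

- $\beta$ is a product of radial cutoffs, equal to 1 on $\Omega$ and supported where all $\|x_t\|<4$ and $\frac14<\|z\|<3$.
- $V$ is nondecreasing, vanishes on $[0,2]$, and has slope 1 on $[3,\infty)$.
- $W$ equals $-\rho^2$ for $\rho\le1$ and has slope 1 on $[2,\infty)$.

Set
$$G_\theta=\beta E+\Lambda\Big(W(\|z\|)+\sum_tV(\|x_t\|)\Big).$$
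For $\|\theta\|\le2$, the function $\beta E$ and its first three derivatives are at most $C_Kk^C$. So for some $\Lambda\le C_Kk^C$, every point outside $\Omega$ has gradient norm above 1 or a Hessian eigenvalue below $-1$.

**Claim.** *If $\|\theta\|=1$ and $\eta=c/A^2$, every $\eta$-local minimum of $G_\theta$ lies in $\Omega$ and satisfies*
$$\|x_1-\theta\|\le\tfrac14,\qquad\|x_t-\Psi_t(x_{t-1})\|\le\tfrac14\quad(2\le t\le k).\tag4$$

Such a point lies in $\Omega$ by the choice of $\Lambda$, and there $|\partial_\nu E|\le C\eta$. Suppose $\nu\in[t-1,t]$ for some $t\le k$, and write $s,s'$ for the values at $\nu-t+1$. All later penalties are off. With $e$ the $t$-th residual in (4),
$$\nabla_{x_t}G_\theta=2As\,e+\Lambda\nabla V(\|x_t\|).$$
The second term has nonnegative inner product with $e$. Indeed, it vanishes unless $\|x_t\|\ge2$, and $\|x_t-e\|\le2$. Hence $s\|e\|\le\eta$. Since $\|e\|\le5$, we get $s'p_t\le C\sqrt s\,\|e\|^2\le C\sqrt\eta$. Then $\partial_\nu E=As'p_t-1\le-1/2$, a contradiction.

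So $\nu\in(k,k+1)$, where
$$\partial_\nu E=s'(\nu-k)\Big(k+1-A\sum_tp_t\Big)-1.$$
This exceeds $-1$ only if $\sum_tp_t<1/16$, which proves the claim.

Finally let $F_\theta(X)=G_\theta(X/2)/\Lambda'$. Choose $\Lambda'\le C_Kk^C$ so that Assumption 1 holds for $\|\theta\|\le2$, and so that the first and second derivatives along unit vectors are $\frac12$-Lipschitz in $\theta$. The loss is affine in $\theta$. Say that a model $X$ *fits* $\theta$ if the blocks of $X/2$ lie in $\Omega$ and satisfy (4).

**Short paths cannot move $\theta$ far.** Suppose $X^j$ fits $\theta^j$ for $j=0,\dots,N$, and consecutive models are within distance 1. Write $x_t^j$ for the blocks of $X^j/2$. We show by downward induction on $t$ that
$$\|x_t^i-x_t^j\|\le\tfrac12\quad\text{whenever }|i-j|\le K^{k-t}.$$
For $t=k$ this is the hypothesis. If it holds for $t$, then (4) puts $\Psi_t(x_{t-1}^i)$ and $\Psi_t(x_{t-1}^j)$ within distance 1. Lemma 3 gives $\|x_{t-1}^i-x_{t-1}^j\|\le1/(2K)$, and adding $K$ such steps proves the case $t-1$. At $t=1$, (4) yields
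$$\|\theta^0-\theta^N\|\le1.\tag5$$

**A random walk of instances.** Let $u,u'$ be standard Gaussian vectors in $\mathbb R^m$ with correlation $e^{-1/N}$, and let $\theta,\theta'$ be their normalizations. Then $\mathbb E\|\theta-\theta'\|\le C/\sqrt N$.

Draw client parameters $D\sim N(\theta,\sigma^2I)^n$ and $D'\sim N(\theta',\sigma^2I)^n$, maximally coupled client by client. A client with parameter $\theta_i$ has loss $F_{\theta_i}$. The expected fraction of differing clients is at most $C/(\sigma\sqrt N)=o(\delta)$ as $r\to\infty$.

So with probability $1-o(1)$, at most $h$ clients differ. As in B.1, both instances are also admissible with probability $1-o(1)$, with mean parameters within $2/\sqrt r$ of $\theta$ and $\theta'$. For $\epsilon\le(\ln r)^{-C}$ and large $r$, the claim and accuracy show that the attack-free output on $D$ fits $\theta$ with probability at least $0.99-o(1)$.

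Given $(D,D')$, draw $(X,X')$ from an optimal coupling of the two attack-free output laws for the cost $\min\{1,\|X-X'\|\}$. Choose all couplings symmetrically. The exchangeable pair $(u,D,X),(u',D',X')$ then defines a stationary reversible Markov chain. Given $u$, the pair $(D,X)$ is independent of $u'$, so the first component is the Gaussian autoregressive chain. After $N$ steps its correlation is $1/e$. Since (5) requires $\langle\theta^0,\theta^N\rangle\ge1/2>1/e$, it has probability at most $e^{-cm}$.

Call a step *short* if both models fit their parameters and $\|X-X'\|\le1$. Let $q$ be the probability of a short step, and let $\mathcal K$ be the transition operator restricted to short steps. This operator is self-adjoint and $N$ is even. The spectral theorem and Jensen's inequality give
$$q^N=\langle1,\mathcal K1\rangle^N\le\langle1,\mathcal K^N1\rangle=\Pr(N\text{ consecutive steps are short})\le e^{-cm}.$$
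Thus $q\le e^{-cC_1}\le0.01$, and $\|X-X'\|>1$ with probability at least $0.97-o(1)$.

Hence some admissible $D$, and some $D'$ differing from it in at most $h$ clients, have output laws at Wasserstein distance at least $0.9$. Replacing $D$ by $D'$ is an attack that does not use the seed. This proves (a).

**Part (b).** Take $F_\theta(X)=\frac14\|X-\theta\|^2$ and $m=d$, and let $N$ be the largest even integer at most $d/C_1$. Say that $X$ fits $\theta$ if $\|X-\theta\|\le1/2$. Couple the outputs maximally, and call a step short if both models fit and $X=X'$.

Again $N$ short steps imply (5), so $q\le0.01$. If the constants in the hypotheses are large, then outside an event of probability $0.01$ both instances are admissible, their mean parameters are within $1/4$ of $\theta$ and $\theta'$, and at most $h$ clients differ. Outside that event, every $0.1$-local minimum fits its parameter. So with probability at least $0.96$ all these conditions hold and $X\ne X'$. Some such pair of instances therefore has output laws at total variation distance at least $0.9$. ∎
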